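# Active bounds in the conic trust region method: sharp complexity and a multiplier threshold for superlinear convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Zhao's nonmonotone conic trust region method for bound constrained optimization. The trust region is Euclidean, the horizontal vector $b_k$ is given by the usual interpolation formula, and the safeguard $\Delta_k\|b_k\|\le\gamma$ is imposed on the radius. The known analysis assumes that $b_k$ is bounded and, locally, that the gradient vanishes at the solution. We determine what happens when bounds are active.

For bounded Lipschitz gradients, bounded scaling matrices and bounded, uniformly positive definite model matrices, the method needs $O(\epsilon^{-4})$ evaluations. This order is attained with two variables and exactly solved subproblems, whereas the bound is $O(\epsilon^{-2})$ without constraints.

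Near a strictly complementary minimizer of a $C^3$ function with positive definite Hessian, the rate is governed by an explicit number $\Lambda$, proportional to the norm of the multiplier vector. With exact subproblem solutions and a Dennis–Moré condition, convergence is R-superlinear if $\Lambda<24\gamma$. Suppose instead that $\Lambda>24\gamma$ and that $\Lambda$ is attained at a simple smallest eigenvalue of the reduced Hessian. Then an open set of initial data gives linear convergence with ratio $\frac12(1+\sqrt{1-24\gamma/\Lambda})$, both for exact Hessians and for the conic BFGS update.

**Mathematics Subject Classification.** 65K05, 90C30, 90C60.

**Keywords.** Conic model, trust region, bound constrained optimization, horizontal vector, worst-case complexity, rate of convergence.

## 1. Introduction

The problem studied here is

$$\min_{x\in\mathbb R^n} f(x)\qquad\text{s.t.}\quad x\in\Omega=\{x\mid l\le x\le u\},\tag{1.1}$$

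where $f$ is smooth and the entries of $l<u$ may be infinite. We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$.

Davidon [6] and Sorensen [15] replaced the quadratic model of $f(x_k+d)-f_k$ by the conic model

$$\varphi_k(d)=g_k^Tw+\tfrac12w^TB_kw,\qquad w=\frac{d}{1+b_k^Td},\tag{1.2}$$

and Di and Sun [8] combined it with a trust region. The horizontal vector $b_k$ lets the model interpolate the previous function value as well as the previous gradient. With $s_k=x_{k+1}-x_k$, the usual formulas are

$$\rho_{k+1}=(f_k-f_{k+1})^2-(g_k^Ts_k)(g_{k+1}^Ts_k),\qquad 
\beta_{k+1}=\frac{f_k-f_{k+1}+\sqrt{\rho_{k+1}}}{-g_k^Ts_k},\tag{1.3}$$

$$b_{k+1}=\pm\frac{\beta_{k+1}-1}{g_k^Ts_k}\,g_k,\tag{1.4}$$

with $\beta_{k+1}=1$ if $\rho_{k+1}\le0$. The model has a pole at distance $1/\|b_k\|$ from $x_k$.

Zhao [17], following Zhao and Sun [18], applied this model to (1.1). That method uses the scaling of Coleman and Li [5], the nonmonotone reference values of [9, 16], and a line search after rejected steps as in [12]. It keeps the pole outside the trust region by requiring $\Delta_k\|b_k\|\le\gamma$. The global analysis in [17] assumes that $\{b_k\}$ is bounded. The superlinear convergence theorem assumes $\nabla f(x^*)=0$, so it excludes every solution with a nonzero multiplier.

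We ask what a nonzero multiplier does to the method. For quadratic models, nondegenerate active constraints are identified and fast convergence is retained [2]. For (1.4) there is an obstacle. The numerator contains the whole gradient, which tends to the multiplier vector, while the denominator eventually measures progress in the free variables only. The pole can therefore approach the iterates and force the radius to shrink. We measure this effect for a Euclidean trust region with the safeguard imposed on the radius.

1. Under Assumptions A1–A3 below, which place no condition on $b_k$, the method reaches a scaled gradient of norm at most $\epsilon$ in $O(\epsilon^{-4})$ evaluations. Without bounds it needs $O(\epsilon^{-2})$. The exponent $4$ is attained even when the subproblems are solved exactly (Theorems 3.3 and 3.4).

2. Let $x^*$ be a strictly complementary minimizer of a $C^3$ function with positive definite Hessian, and let $H$ be the Hessian in the free variables. For a unit eigenvector $v$ of $H$, put
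$$\Lambda(v)=\frac{\|\nabla f(x^*)\|\;|\nabla^3f(x^*)[v,v,v]|}{(v^THv)^2},\qquad \Lambda^*=\max_v\Lambda(v).\tag{1.5}$$
Under A1–A3, exact subproblem solutions and a Dennis–Moré condition [7], a run converging to $x^*$ is either R-superlinear or exactly linear. The second case requires $\Lambda^*\ge24\gamma$ (Theorem 3.7).

3. If $v$ belongs to a simple smallest eigenvalue and $\Lambda(v)>24\gamma$, linear convergence occurs from an open set of initial data, with an explicit ratio. This holds for exact subproblem solutions, with exact Hessians or with the BFGS update used in [17] (Theorem 3.8).

Earlier superlinear convergence results for collinear scaling methods [1, 8, 15] concern unconstrained problems. The conic method of Zhu, Ni and Dang [19] is also unconstrained and assumes bounded horizontal vectors. The closest local result known to us is due to Rieussec and Bastin [14]. For quadratic models, they show that a radius tied to the gradient norm can stay active forever when a user constant is too small. Here no such rule is prescribed. The restriction is produced by the interpolation, and its size depends on the multipliers and on third derivatives.

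Unbounded model Hessians are known to worsen the complexity of trust region methods [10]. In our complexity results the matrices $B_k$ are bounded. Our lower bound uses the interpolation technique of Cartis, Gould and Toint [4], and our treatment of the BFGS update uses the potential function of Byrd and Nocedal [3].

Section 2 states the algorithm. Section 3 proves the complexity bounds and the local rates. Section 4 gives an example, and Section 5 concludes.

## 2. The conic trust region method with a safeguarded radius

Let $D_k$ be the Coleman–Li diagonal matrix at $x_k$. Its $i$th entry is the distance from $(x_k)_i$ to the bound towards which $-(g_k)_i$ points. The entry is $1$ if that bound is infinite, and we also take it to be $1$ if $(g_k)_i=0$. The criticality measure is $\chi_k=\|D_k^{1/2}g_k\|$. Put $Pred_k(d)=-\varphi_k(d)$. The subproblem is

$$\min\ \varphi_k(d)\qquad\text{s.t.}\quad\|d\|\le\Delta_k,\quad x_k+d\in\Omega.\tag{2.1}$$

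### 2.1. Algorithm

**Algorithm 2.1.**

*Step 0.* Choose $0<\eta_1<\eta_2<1$, $0<\gamma\le1-\eta_1$, $0<\kappa_c\le(1-\gamma)/2$, $\gamma_1,\lambda,\bar\mu\in(0,1)$, $\delta\in(0,1/2)$, $0<\Delta_0\le\Delta_{\max}$ and $\epsilon\ge0$. Take $x_0\in\operatorname{int}\Omega$ and $B_0\succ0$. Set $b_0=0$, $E_0=f_0$ and $k=0$.

*Step 1.* If $\chi_k\le\epsilon$, stop.

*Step 2.* Find $d_k$ with $\|d_k\|\le\Delta_k$ and $x_k+d_k\in\operatorname{int}\Omega$ such that $Pred_k(d_k)\ge\kappa_cPred_k(p)$ for every $p=-tD_kg_k$, $t\ge0$, that is feasible for (2.1).

*Step 3.* Compute $\widehat\rho_k=(E_k-f(x_k+d_k))/Pred_k(d_k)$.

*Step 4.* If $\widehat\rho_k\ge\eta_1$, set $\alpha_k=1$. Otherwise let $\alpha_k$ be the largest $\alpha\in\{1,\lambda,\lambda^2,\dots\}$ with $f(x_k+\alpha d_k)\le E_k+\delta\alpha g_k^Td_k$. Set $x_{k+1}=x_k+\alpha_kd_k$.

*Step 5.* Choose $\widetilde\Delta_{k+1}\in[\Delta_k,\Delta_{\max}]$ if $\widehat\rho_k>\eta_2$, and $\widetilde\Delta_{k+1}\in[\gamma_1\Delta_k,\Delta_k)$ otherwise. Compute $b_{k+1}$ by (1.4), and set
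$$\Delta_{k+1}=\min\{\widetilde\Delta_{k+1},\ \gamma/\|b_{k+1}\|\}.\tag{2.2}$$

*Step 6.* Choose $B_{k+1}\succ0$ and $\mu_k\in[0,\bar\mu]$. Set $E_{k+1}=\mu_kE_k+(1-\mu_k)f_{k+1}$, increase $k$ by one, and return to Step 1.

**Remarks.**

(1) This is the method of [17] with the scaling $S_k=I$. That paper requires $\Delta_k\|b_k\|\le\gamma$ without saying how to enforce it. Rule (2.2) does so while keeping $b_k$ as prescribed. Consequently $1+b_k^Td\in[1-\gamma,1+\gamma]$ on the trust region.

(2) We omit the curvature condition from the line search of [17], since backtracking cannot always satisfy it. The line search is never called in Theorems 3.4 and 3.8.

(3) With the denominator in (1.2), interpolation requires the minus sign in (1.4), while [17] has the plus sign. All our results hold for both.

(4) We call $d_k$ an *exact step* if $d_k=\theta_k\bar d_k$, where $\bar d_k$ solves (2.1) and $\max\{1/2,1-\|\bar d_k\|\}\le\theta_k<1$. Such a step is admissible in Step 2. Indeed, $w(d_k)=t\,w(\bar d_k)$ with $(1-\gamma)/2\le t\le1$, and $Pred_k$ is concave in $w$.

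(5) The *conic BFGS update* used in [17] is
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k},\qquad y_k=\beta_{k+1}g_{k+1}-\beta_{k+1}^3g_k.\tag{2.3}$$
It is skipped if $s_k^Ty_k\le0$.

### 2.2. Two identities

We drop the index $k$ when only one iteration is involved. Define

$$P_k=-g_k^Ts_k,\qquad W_k=f_{k+1}-f_k-g_k^Ts_k,\qquad R_k=(g_k+g_{k+1})^Ts_k-2(f_{k+1}-f_k).$$

**Lemma 2.2.** *Let $P>0$. Then $\rho_{k+1}=W^2+PR$ and $\|b_{k+1}\|=|\beta_{k+1}-1|\,\|g_k\|/P$. If $\rho_{k+1}>0$, then*

$$\beta_{k+1}-1=\frac{\sqrt{W^2+PR}-W}{P}.\tag{2.4}$$

*In all cases $|\beta_{k+1}-1|\le2|W|/P+\sqrt{|R|/P}$, and $|\beta_{k+1}-1|\le|R|/W$ if $W>0$.*

*Proof.* Substitute $f_k-f_{k+1}=P-W$ and $g_{k+1}^Ts=R+2W-P$ in (1.3). The first bound follows from $\big|\sqrt{W^2+PR}-|W|\big|\le\sqrt{P|R|}$. For $W>0$, the right side of (2.4) equals $R/(W+\sqrt{\rho_{k+1}})$, which gives the second. ∎

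If $f\in C^3$, the error formula for the trapezoidal rule gives

$$R=\int_0^1t(1-t)\,\nabla^3f(x_k+ts)[s,s,s]\,dt.\tag{2.5}$$

**Lemma 2.3.** *Let $\bar d$ solve (2.1), and put $\bar w=w(\bar d)$ and $q=-\bar w^T(g+B\bar w)$. There are $\nu\ge0$ and $\pi\in\mathbb R^n$ such that*

$$g+B\bar w+qb+\nu\bar d=\pi,\qquad\nu(\Delta-\|\bar d\|)=0,\tag{2.6}$$

*where $\pi_i>0$ only if $x_i+\bar d_i=l_i$, and $\pi_i<0$ only if $x_i+\bar d_i=u_i$. Moreover,*

$$0\le\nu\|\bar d\|^2\le q\le-g^T\bar w.\tag{2.7}$$

*Proof.* We have $(1+b^T\bar d)\nabla\varphi(\bar d)=g+B\bar w+qb$. The constraints are convex and $d=0$ satisfies them strictly, so (2.6) is the KKT system. Multiplying it by $\bar d$ gives $\nu\|\bar d\|^2=q+\pi^T\bar d\le q$. The last inequality in (2.7) holds because $B\succ0$. ∎

## 3. Convergence analysis

We use the following assumptions.

**(A1)** $f\ge f_{lbd}$ on $\Omega$, and $\nabla f$ is Lipschitz continuous on $\Omega$ with constant $L$.

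**(A2)** $K_1I\preceq B_k\preceq K_2I$ for all $k$, where $K_1>0$.

**(A3)** $\|g_k\|\le M$ and $\|D_k\|\le M$ for all $k$, where $M\ge1$.

Assumption A3 holds if the level set of $x_0$ is bounded.

### 3.1. Global convergence and complexity

In this subsection $c$ and $C$ denote positive constants that may change from line to line. They depend only on $L,K_1,K_2,M$ and the parameters of Step 0 other than $\epsilon$. Put $m_k=\chi_k\min\{\Delta_k,\chi_k\}$.

The first lemma collects the decrease estimates.

**Lemma 3.1.** *Under A1–A3 we have $E_k\ge f_k$, $\alpha_k\ge c$, and*

$$Pred_k(d_k)\ge cm_k,\qquad P_k\ge c\max\{m_k,\ \|s_k\|^2,\ \chi_k\|s_k\|\},\qquad E_k-E_{k+1}\ge cm_k.\tag{3.1}$$

*Proof.* We use induction on $k$, so assume $E_k\ge f_k$. The vector $p=-tDg$ is feasible if $t\le1/M$ and $t\sqrt M\chi\le\Delta$. It satisfies

$$Pred(p)\ge\frac{t\chi^2}{2}-\frac{t^2K_2M\chi^2}{2(1-\gamma)^2}.$$

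Taking $t=c\min\{1,\Delta/\chi\}$ gives the first estimate.

For every feasible $d$, with $\omega=1+b^Td$, we have

$$-g^Td=\omega\,Pred(d)+\frac{d^TBd}{2\omega}.\tag{3.2}$$

Hence $-g^Td_k\ge c\max\{m_k,\|d_k\|^2\}$. The test in Step 4 holds whenever $\alpha L\|d_k\|^2\le-2(1-\delta)g^Td_k$, so $\alpha_k\ge c$ and $P\ge c\max\{m_k,\|s\|^2\}$. If $\Delta\le\chi$, then $m_k\ge\chi\|s\|$. Otherwise $m_k=\chi^2$, and $\max\{\chi^2,\|s\|^2\}\ge\chi\|s\|$. This proves the second estimate.

In both branches of Step 4, $E_k-f_{k+1}\ge cm_k$. Step 6 then gives $E_{k+1}\ge f_{k+1}$ and the third estimate. ∎

The next lemma is the conic form of a standard bound on the radius (compare [13]).

**Lemma 3.2.** *Under A1–A3,*
$$\Delta_k\ge c\min\{1,\chi_0,\dots,\chi_{k-1},\|b_1\|^{-1},\dots,\|b_k\|^{-1}\}.$$

*Proof.* Let $d=d_k$. By A1 and (3.2),

$$f(x_k+d)-f_k+Pred(d)\le\frac{|g^Td|\,|b^Td|}{1-\gamma}+\frac L2\Delta^2\le C\Delta\|b\|\,Pred(d)+C\Delta^2.$$

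If $\Delta\le\chi$, Lemma 3.1 yields $\widehat\rho_k\ge1-C(\Delta\|b\|+\Delta/\chi)$. So $\widetilde\Delta_{k+1}<\Delta_k$ is possible only when $\Delta_k\ge c\min\{\chi_k,\|b_k\|^{-1}\}$. Therefore

$$\Delta_{k+1}\ge\min\{\Delta_k,\ c\chi_k,\ c/\|b_k\|,\ \gamma/\|b_{k+1}\|\},$$

and the claim follows by induction. ∎

We can now bound the number of iterations without assuming anything about $b_k$.

**Theorem 3.3.** *Suppose that A1–A3 hold, that $0<\epsilon\le1$, and that the algorithm does not stop at $k=0,\dots,N-1$. Let $\Gamma\ge1$ satisfy $\|g_k\|\le\Gamma\chi_k$ for these $k$. Then*

$$\min_{k\le N}\Delta_k\ge c\,\epsilon/\Gamma^2,\qquad N\le C(f_0-f_{lbd})\,\Gamma^2\epsilon^{-2}.\tag{3.3}$$

*In particular, the algorithm stops after $O(\epsilon^{-4})$ function and gradient evaluations, and after $O(\epsilon^{-2})$ if $\Omega=\mathbb R^n$.*

*Proof.* By A1, $|W|\le L\|s\|^2/2$ and $|R|\le2L\|s\|^2$. Since $\|s\|^2/P\le C$, Lemma 2.2 gives

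$$|\beta_{k+1}-1|\le C\|s_k\|/\sqrt{P_k}.\tag{3.4}$$

By (3.1),

$$\|b_{k+1}\|\le\frac{C\|g_k\|\,\|s_k\|}{P_k^{3/2}}\le\frac{C\Gamma}{\sqrt{P_k}}\le\frac{C\Gamma}{\sqrt{m_k}}.$$

Let $\underline\Delta=\min\{\epsilon,\Delta_0,\dots,\Delta_N\}$. Then $m_k\ge\epsilon\underline\Delta$ for $k<N$, and Lemma 3.2 gives

$$\underline\Delta\ge c\min\{\epsilon,\sqrt{\epsilon\underline\Delta}/\Gamma\}.$$

Thus $\underline\Delta\ge c\epsilon/\Gamma^2$. Summing the last estimate in (3.1) bounds $N$.

Each iteration uses a bounded number of evaluations, since $\alpha_k\ge c$. We may always take $\Gamma=M/\epsilon$, and we may take $\Gamma=1$ if $\Omega=\mathbb R^n$. ∎

The next theorem shows that one nearly active bound suffices to attain the exponent $4$.

**Theorem 3.4.** *Fix the parameters of Step 0 other than $\epsilon$, and use exact steps. Suppose that all remaining choices are made by deterministic rules that use only values and derivatives of $f$ at the points visited, and that A2 holds with fixed $K_1,K_2$.*

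*Then for every sufficiently small $\epsilon>0$ there are a function $f\in C^\infty(\mathbb R^2)$ and a starting point in $\Omega=\mathbb R\times[0,1]$ for which the algorithm performs at least $\epsilon^{-4}$ iterations. The level sets of $f$ in $\Omega$ are bounded. The quantities $L$, $M$ and $f_0-f_{lbd}$ are bounded independently of $\epsilon$.*

*Proof.* Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. Let $L=\max|\Psi''|$ and $M=2$. We take

$$f(t,z)=G(t)+z,\qquad x_0=(0,\epsilon^5),\qquad G(t)=-\epsilon t\quad(t\le0),$$

and construct $G$ along with the iterates $x_k=(t_k,z_k)$.

Suppose that $t_0<\dots<t_k$, that $0<z_j\le\epsilon^5$ for $j\le k$, and that $G$ is defined on $(-\infty,t_k]$. Suppose also that $|G'|\le1$, $|G''|\le L$, and $G'=-\epsilon$ near each $t_j$. Then $g_j=(-\epsilon,1)$ and $\chi_j^2=\epsilon^2+z_j>\epsilon^2$, so the algorithm has not stopped.

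We can always complete $G$ by setting

$$G'(t)=-\epsilon+2\epsilon\Psi(t-t_k)\qquad(t\ge t_k).\tag{3.5}$$

The completed function satisfies A1 and A3 and produces the same $x_0,\dots,x_k$ and the same $d_k$. Hence (3.3) and Lemma 3.1 apply, with constants independent of $k$ and $\epsilon$. They give

$$\Delta_k\ge c\epsilon^3,\qquad-g_k^Td_k\ge c\epsilon^4.$$

By (3.2) and feasibility,
$$c\|\bar d\|^2\le-g^T\bar d\le\epsilon\|\bar d\|+\epsilon^5,$$
so $\|\bar d\|=O(\epsilon)$. By (2.7),
$$q\|b\|\le C(\epsilon\Delta+\epsilon^5)/\Delta=O(\epsilon).$$
If $\bar d_2>0$, the second row of (2.6) reads $1+O(\epsilon)+\nu\bar d_2=0$, which is impossible. Thus $-z_k\le\bar d_2\le0$.

Let $a_k$ be the first component of $d_k$. Since $-g_k^Td_k\ge c\epsilon^4$ and the second component contributes between $0$ and $\epsilon^5$, we obtain

$$0<a_k=O(\epsilon),\qquad\epsilon a_k\le-g_k^Td_k\le2\epsilon a_k.$$

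Now define, in place of (3.5),

$$G(t_k+t)=G(t_k)-\epsilon t-a_k^2\Psi(t/a_k)\qquad(0\le t\le a_k).$$

The bounds on $G'$ and $G''$ persist. We have $f_k-f(x_k+d_k)\ge-g_k^Td_k\ge(1-\gamma)Pred_k(d_k)$. So $\widehat\rho_k\ge1-\gamma\ge\eta_1$ and $x_{k+1}=x_k+d_k$. This completes the inductive construction.

For this step, $W_k=-a_k^2$ and $R_k=2a_k^2$. By (2.4), $\beta_{k+1}-1\ge\sqrt{R_k/P_k}$, and hence

$$\|b_{k+1}\|\ge\frac{\sqrt2\,a_k}{P_k^{3/2}}\ge\frac1{2\sqrt{\epsilon^3a_k}}.$$

The safeguard (2.2) now gives

$$a_{k+1}\le\Delta_{k+1}\le2\sqrt{\epsilon^3a_k}\le\tfrac12a_k+2\epsilon^3.$$

For $N=\lceil\epsilon^{-4}\rceil$ it follows that $\sum_{k<N}a_k\le2a_0+4N\epsilon^3=O(1/\epsilon)$. Therefore

$$G(0)-G(t_N)=\sum_{k<N}(\epsilon a_k+a_k^2)=O(1).$$

Finally, complete $G$ by (3.5) with $k=N$. Then $G$ is coercive and $\inf G\ge G(t_N)-\epsilon$. ∎

### 3.2. Local convergence

From now on $\epsilon=0$ and the steps are exact. We need two further assumptions.

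**(A4)** $x^*$ is a KKT point of (1.1) with strict complementarity, $f$ is $C^3$ near $x^*$, and $\nabla^2f(x^*)\succ0$. The sets $A$ of active indices and $F$ of free indices are both nonempty.

**(A5)** The sequence $\{x_k\}$ is infinite and converges to $x^*$, and
$$\|[(B_k-\nabla^2f(x_k))d_k]_F\|=o(\|d_k\|).$$

The last condition is the Dennis–Moré condition of [17, Theorem 3.12], restricted to the free rows.

After reflecting coordinates, we may assume that the active bounds are lower bounds. Then $g^*=\nabla f(x^*)$ satisfies $g_A^*>0$ and $g_F^*=0$. Put

$$e_k=(x_k-x^*)_F,\qquad z_k=(x_k-x^*)_A,\qquad H=\nabla^2_{FF}f(x^*),\qquad f^*=f(x^*).$$

The numbers $\Lambda(v)$ and $\Lambda^*$ are defined by (1.5), with $v$ extended by zeros. For $\Lambda\ge24\gamma$ let

$$r_\pm(\Lambda)=\tfrac12\Big(1\pm\sqrt{1-24\gamma/\Lambda}\Big)$$

be the roots of $r(1-r)=6\gamma/\Lambda$.

Write $a\asymp b$ if $a/b$ is bounded above and away from zero. Near $x^*$, the entries of $D$ are $\asymp1$ on $F$ and equal to those of $z$ on $A$. Taylor expansion therefore gives

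$$\chi^2\asymp\|e\|^2+\|z\|\asymp f-f^*,\qquad g_F=He+O(\chi^2).\tag{3.6}$$

We analyze one iteration under the bounds

$$\chi\le C_0\Delta,\quad\|\bar d\|\le C_0\chi,\quad\|b_F\|\le C_0,\quad\|B_{FF}\|\le C_0,\quad\|B\|\le C_0\chi^{-1/2},\tag{3.7}$$

and measure errors by

$$\zeta=\chi^{1/2}+\|(B_{FF}-H)\bar d_F\|/\chi.$$

The weak bound on $\|B\|$ will allow us to treat the update (2.3). In the next two lemmas, all constants and thresholds depend only on the problem, the parameters and $C_0$, and not on $\Delta_0$.

**Lemma 3.5.** *Suppose that A4, (3.7) and $E_k\ge f_k$ hold. If $x_k$ is close enough to $x^*$, then $\bar d_A=-z_k$ and $\nu=O(1)$. If $\zeta$ is also small enough, then $f_{k+1}<f_k$, $\widehat\rho_k>\eta_2$, and*

$$\begin{aligned}\bar d_F&=-(H+\nu I)^{-1}He_k+O(\zeta\chi),\\ e_{k+1}&=\nu(H+\nu I)^{-1}e_k+O(\zeta\chi),\qquad\|z_{k+1}\|=O(\chi\|z_k\|).\end{aligned}\tag{3.8}$$

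*Proof.* Feasibility gives

$$0\le-g^T\bar d\le g_A^Tz+\|g_F\|\|\bar d\|=O(\chi^2).\tag{3.9}$$

By (2.7), $q=O(\chi^2)$. If $\nu>0$, then $\nu\le q/\Delta^2=O(1)$. Also $\|b\|\le\gamma/\Delta=O(1/\chi)$ and $B\bar w=O(\chi^{1/2})$. The active rows of (2.6) thus give $\pi_A=g_A^*+O(\chi^{1/2})>0$, so $\bar d_A=-z=O(\chi^2)$.

It follows that $b^T\bar d=O(\chi)$, $qb_F=O(\chi^2)$ and $B_{FA}\bar w_A=O(\chi^{3/2})$. Since $\pi_F=0$, the free rows of (2.6) become

$$He+(B_{FF}+\nu I)\bar d_F=O(\chi^{3/2}).$$

This proves the first formula in (3.8).

For $d=\theta\bar d$ we have

$$\begin{aligned}f_k-f(x_k+d)&=-g^Td-\tfrac12d_F^THd_F+O(\chi^3),\\ Pred(d)&=-g^Td-\tfrac12d_F^TB_{FF}d_F+O(\chi^{5/2}).\end{aligned}$$

These two quantities differ by $O(\zeta\chi^2)$. Next consider $p=-tDg$. Here $p_F=O(t\chi)$ and $p_A=O(t\chi^2)$, so

$$p^TBp\le2p_F^TB_{FF}p_F+2\|B\|\|p_A\|^2=O(t^2\chi^2).$$

For a small fixed $t$, the vector $p$ is feasible and $Pred(p)\ge t\chi^2/4$. Hence $Pred(d)\ge c\chi^2$, and

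$$(f_k-f(x_k+d))/Pred(d)=1+O(\zeta).$$

For small $\zeta$ this gives $f_{k+1}<f_k$ and $\widehat\rho_k>\eta_2$. The remaining formulas in (3.8) follow from $1-\theta=O(\chi)$. ∎

Formula (3.8) drives the error towards the small eigenvalues of $H$. Let $\Pi\neq0$ be the orthogonal projector onto the eigenspaces whose eigenvalues lie below a given level, and put $\xi_k=\|(I-\Pi)e_k\|/\|\Pi e_k\|$. Suppose, in the setting of Lemma 3.5, that $\nu$ is bounded away from zero, $\chi=O(\|e_k\|)$ and $\xi_k=O(1)$. The eigenvalue $\nu/(h+\nu)$ of $\nu(H+\nu I)^{-1}$ is strictly decreasing in $h$, and $\nu$ lies in a compact subset of $(0,\infty)$. So for small $\zeta_k$,

$$\xi_{k+1}\le\vartheta\,\xi_k+O(\zeta_k)\qquad\text{with a constant }\vartheta<1.\tag{3.10}$$

The next lemma computes the horizontal vector. Put $\tau_k=\Delta_k/\|e_k\|$.

**Lemma 3.6.** *In the setting of Lemma 3.5, let $\nu>0$ and let $v$ be a unit eigenvector of $H$. Let $o(1)$ denote quantities that tend to zero uniformly with*

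$$\zeta+\big\|e_k/\|e_k\|-v\big\|+\|z_k\|/\|e_k\|^2.$$

*Then $\beta_{k+1}-1=O(\|e_k\|)$, and*

$$\frac{\|e_{k+1}\|}{\|e_k\|}=1-\tau_k+o(1),\qquad\|e_k\|\,\|b_{k+1}\|=\frac{\Lambda(v)}6+o(1).\tag{3.11}$$

*Proof.* Let $Hv=hv$, $\tau=\tau_k$ and $T=\nabla^3f(x^*)[v,v,v]$. We have $\chi\asymp\|e\|$, so $\tau\ge c$ by (3.7). Since $\|\bar d\|=\Delta$, formula (3.8) gives

$$\frac h{h+\nu}=\tau+o(1),\qquad s_F=-\tau\|e\|(v+o(1)),\qquad s_A=o(\|e\|^2).$$

This proves the first formula in (3.11). Taylor expansion and (2.5) give

$$P=\tau h\|e\|^2(1+o(1)),\qquad W=\tfrac12\tau^2h\|e\|^2(1+o(1)),\qquad R=-\tfrac16\tau^3\|e\|^3(T+o(1)).$$

Thus $\rho_{k+1}=W^2(1+o(1))>0$, and

$$|\beta_{k+1}-1|=\frac{|R|}{W+\sqrt{\rho_{k+1}}}=\frac{\tau\|e\|}{6h}\,(|T|+o(1)).$$

Multiplying by $\|g_k\|/P$ proves the second formula. ∎

The following theorem describes every run that satisfies our assumptions.

**Theorem 3.7.** *Suppose that A1–A5 hold and the steps are exact. Then exactly one of the following occurs.*

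*(i) $(f_{k+1}-f^*)/(f_k-f^*)\to0$, and $x_k\to x^*$ R-superlinearly.*

*(ii) $\Lambda^*\ge24\gamma$, the sequence $\{b_k\}$ is unbounded, $\|\bar d_k\|=\Delta_k$ for all large $k$, and the ratios $r_k=\|x_{k+1}-x^*\|/\|x_k-x^*\|$ satisfy*
$$0<\liminf_{k\to\infty} r_k\le\limsup_{k\to\infty} r_k\le r_+(\Lambda^*)<1.$$

*If the eigenvalues of $H$ are simple, then in case (ii) $r_k$ converges to $r_+(\Lambda(v))$ or $r_-(\Lambda(v))$ for some unit eigenvector $v$ with $\Lambda(v)\ge24\gamma$.*

*Proof.* In this proof constants may depend on the run.

**Part 1: Lemma 3.5 applies for all large $k$.** For large $k$, we have $W_k\ge c\|s_k\|^2$ and $|R_k|\le C\|s_k\|^3$. Lemma 2.2 gives $|\beta_{k+1}-1|\le C\|s_k\|$. Since $P_k\ge c\chi_k\|s_k\|$ and $\|(g_k)_F\|=O(\chi_k)$, we obtain

$$\|b_{k+1}\|\le C/\chi_k,\qquad\|(b_{k+1})_F\|\le C.\tag{3.12}$$

Lemma 3.2 then gives $\Delta_k\ge c_1\min_{j\le k}\chi_j$ for all $k$, with some $c_1>0$. By (3.2) and feasibility, $c\|\bar d\|^2\le g_A^Tz+\|g_F\|\|\bar d\|$, so $\|\bar d_k\|=O(\chi_k)$.

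By (3.6) there is $C_1\ge1$ such that $f_k\le f_j$ implies $\chi_k\le C_1\chi_j$ for large $j,k$. Fix $C_0\ge C_1/c_1$ so large that the last four bounds in (3.7) hold for large $k$. Along the iterations at which the first bound also holds, $\bar d_A=O(\chi_k^2)$ by Lemma 3.5. Hence $\zeta_k\to0$ along them, by A5.

Since $\chi_k\to0$, there are arbitrarily large $k_0$ with $\chi_{k_0}=\min_{j\le k_0}\chi_j$. Take a sufficiently large one. If $f_{k_0}\ge\dots\ge f_k$, then

$$\chi_k\le C_1\min_{j\le k}\chi_j\le C_0\Delta_k,$$

and Lemma 3.5 gives $f_{k+1}<f_k$. By induction, the lemma applies for all $k\ge k_0$, and $\zeta_k\to0$. In particular $\widetilde\Delta_{k+1}\ge\Delta_k$, so (3.12) gives $\Delta_{k+1}\ge c_2\chi_k$ with some $c_2>0$.

**Part 2: the superlinear case.** Suppose that $\liminf\chi_{k+1}/\chi_k=0$. If $\chi_{k+1}<c_2\chi_k/C_0$, then $\|\bar d_{k+1}\|<\Delta_{k+1}$, so $\nu_{k+1}=0$. By (3.6) and (3.8),

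$$\chi_{k+2}=O(\zeta_{k+1}\chi_{k+1}).$$

For large $k$ the inequality $\chi_{k+1}<c_2\chi_k/C_0$ therefore persists, and $\chi_{k+1}/\chi_k\to0$. By (3.6), this is case (i).

**Part 3: the direction of the error.** Suppose from now on that $\chi_{k+1}\ge c\chi_k$ for all $k$. Then $\|z_{k+1}\|/\chi_{k+1}^2=O(\chi_k)$. Consequently

$$\|e_k\|\asymp\chi_k,\qquad\|z_k\|=o(\|e_k\|^2),\qquad\|x_k-x^*\|/\|e_k\|\to1.$$

By (3.8), $\nu_k$ is bounded away from zero for large $k$. Hence $\|\bar d_k\|=\Delta_k\to0$. Since $\widetilde\Delta_{k+1}\ge\Delta_k$, the sequence $\{b_k\}$ is unbounded.

For each $\Pi$, (3.10) shows that $\liminf\xi_k<\infty$ implies $\xi_k\to0$. So $\xi_k$ tends either to $0$ or to $\infty$. Take the smallest $\Pi$ for which $\xi_k\to0$; the identity is one such projector. Then $e_k/\|e_k\|$ approaches the eigenspace of the largest eigenvalue $h$ included in $\Pi$. Choose unit vectors $v_k$ in that eigenspace with $e_k/\|e_k\|-v_k\to0$.

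**Part 4: the radius.** Lemma 3.6 now applies. Since $\tau_k=h/(h+\nu_k)+o(1)$, the numbers $\tau_k$ eventually lie in a compact subset of $(0,1)$. By (2.2) and (3.11), $r_k=1-\tau_k+o(1)$ and

$$\tau_{k+1}\,(1-\tau_k+o(1))=\min\left\{\frac{\widetilde\Delta_{k+1}}{\|e_k\|},\ \frac{6\gamma}{\Lambda(v_k)+o(1)}\right\}.\tag{3.13}$$

The first entry of the minimum is at least $\tau_k$.

Let $\kappa=6\gamma/\Lambda^*\in(0,\infty]$ and $\underline\tau=\liminf\tau_k$. Then

$$\underline\tau(1-\underline\tau)\ge\min\{\underline\tau,\kappa\}.$$

Since $0<\underline\tau<1$, this forces $\kappa<\underline\tau$ and $\kappa\le\underline\tau(1-\underline\tau)\le1/4$. Thus $\Lambda^*\ge24\gamma$ and $\underline\tau\ge1-r_+(\Lambda^*)$, which proves (ii). Cases (i) and (ii) clearly exclude each other.

If the eigenvalues are simple, then $v_k=\pm v$, and the same argument applies with $\kappa=6\gamma/\Lambda(v)$. As $\underline\tau>\kappa$, the minimum in (3.13) is eventually its second entry. So

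$$\tau_{k+1}=\frac\kappa{1-\tau_k}+o(1).\tag{3.14}$$

The map $\tau\mapsto\kappa/(1-\tau)$ is continuous and increasing. Hence both $\liminf\tau_k$ and $\limsup\tau_k$ are among its fixed points $r_\pm(\Lambda(v))$. If these fixed points are distinct, the map has slope $r_-/r_+<1$ at $r_-$. Then $\liminf\tau_k=r_-$ implies $\tau_k\to r_-$. In all cases $\tau_k$ converges, and $r_k$ tends to $r_+$ or $r_-$. ∎

We now show that the slow ratio $r_+$ occurs, and that it is stable under perturbations of the initial data. Assumptions A1–A3 and A5 are not needed.

**Theorem 3.8.** *Suppose that A4 holds and that the smallest eigenvalue $h$ of $H$ is simple, with unit eigenvector $v$. Suppose that $\Lambda(v)>24\gamma$, and put $\kappa=6\gamma/\Lambda(v)$ and $r=r_+(\Lambda(v))$. Use exact steps, with either $B_k=\nabla^2f(x_k)$ or the update (2.3).*

*For every $\tau\in(\kappa,r)$ and $K>0$ there is $\eta_0>0$ with the following property. If*

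$$\|x_0-x^*\|<\eta_0,\qquad\|z_0\|<\eta_0\|e_0\|^2,\qquad\Big\|\frac{e_0}{\|e_0\|}-v\Big\|<\eta_0,\qquad\Big|\frac{\Delta_0}{\|e_0\|}-\tau\Big|<\eta_0,$$

*and, in the case of (2.3), $\|B_0\|<K$ and $\|(B_0)_{FF}-H\|<\eta_0$, then $\widehat\rho_k>\eta_2$ for all $k$, $x_k\to x^*$, and*

$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\to r,\qquad\|b_{k+1}\|\,\|x_k-x^*\|\to\frac{\Lambda(v)}6.$$

*Proof.* Note that $\kappa=r(1-r)<1-r<r$. Choose an interval $J=[\tau',\tau'']\subset(\kappa,r)$ containing $\tau$ and $1-r$ in its interior. The map $t\mapsto\kappa/(1-t)$ sends $J$ into its interior, and $1-r$ is its only fixed point in $J$. Define $\xi_k$ using $\Pi=vv^T$.

We prove by induction that $E_k\ge f_k$, $B_k\succ0$, and

$$\tau_k\in J,\quad\xi_k\le\bar\xi,\quad\|e_k\|\le(1-\tau'/2)^k\|e_0\|,\quad\|z_k\|\le\eta_0\|e_k\|^2,\quad\|(b_k)_F\|\le C_0,\tag{3.15}$$

$$\|(B_k)_{FF}-H\|\le\bar\zeta,\qquad\operatorname{tr}B_k\le\operatorname{tr}B_0+C_2k.\tag{3.16}$$

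We first fix $C_0$ and $C_2$ large, depending on the problem and $J$. We then choose $\bar\xi$, $\bar\zeta$ and $\eta_0$ small, in this order. The case $k=0$ is immediate. Assume the statements hold up to index $k$.

**The iterate and the radius.** By (3.15), $\chi_k\asymp\|e_k\|\asymp\Delta_k$. Since $\|B_k\|$ grows at most linearly and $\chi_k$ decays geometrically, (3.7) holds for small $\eta_0$. Also $\zeta_k\le\chi_k^{1/2}+C_0\bar\zeta$. So Lemma 3.5 applies, and in particular $E_{k+1}\ge f_{k+1}$.

By (3.8),

$$\frac h{h+\nu_k}\le\frac{\|(H+\nu_kI)^{-1}He_k\|}{\|e_k\|}\le\tau''+O(\zeta_k),$$

so $\nu_k$ is bounded away from zero. Thus (3.10) gives $\xi_{k+1}\le\bar\xi$.

Lemma 3.6, applied with $v$ or $-v$, gives the bound on $\|e_{k+1}\|$. It also gives (3.13), whose first entry is at least $\tau'>\kappa$. Hence (3.14) holds, with $o(1)$ understood as in Lemma 3.6, and $\tau_{k+1}\in J$. Furthermore,

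$$\frac{\|z_{k+1}\|}{\|e_{k+1}\|^2}=O(\|e_k\|)\frac{\|z_k\|}{\|e_k\|^2},\qquad\|(b_{k+1})_F\|=\|b_{k+1}\|\frac{\|(g_k)_F\|}{\|g_k\|}=\frac{h\Lambda(v)}{6\|g^*\|}+o(1).$$

This proves (3.15) at index $k+1$.

**The matrix.** For exact Hessians, positive definiteness and (3.16) are immediate. For (2.3), write

$$y=\beta(g_{k+1}-g_k)+\beta(1-\beta^2)g_k,\qquad\beta=\beta_{k+1}=1+O(\|e\|).$$

Since $\|s_F\|\asymp\|e\|$ and $s_A=O(\|e\|^2)$, we obtain

$$y=O(\|e\|),\qquad y_F=Hs_F+O(\|e\|^2),\qquad s^Ty=s_F^THs_F+O(\|e\|^3)>0.$$

So $B_{k+1}\succ0$ and $\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+\|y\|^2/s^Ty\le\operatorname{tr}B_k+C_2$.

By (3.7), we also have

$$(Bs)_F=B_{FF}s_F+O(\|e\|^{3/2}),\qquad s^TBs=s_F^TB_{FF}s_F+O(\|e\|^{5/2}).$$

Put $X_k=H^{-1/2}(B_k)_{FF}H^{-1/2}$, $p_k=H^{1/2}s_F/\|H^{1/2}s_F\|$ and $a=p_k^TX_kp_k$. Then

$$X_{k+1}=\widehat X+O(\|e_k\|^{1/2}),\qquad\widehat X=X_k-\frac{X_kp_kp_k^TX_k}a+p_kp_k^T.$$

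Following [3], let $\psi(X)=\operatorname{tr}X-\ln\det X-|F|$. On positive definite matrices, $\psi$ is nonnegative, has compact sublevel sets, and vanishes only at $I$. Since $\det\widehat X=\det X_k/a$,

$$\psi(X_k)-\psi(\widehat X)=\frac{\|X_kp_k-ap_k\|^2}a+a-1-\ln a\ge c\|(X_k-I)p_k\|^2.$$

As $\psi$ is Lipschitz near $I$,

$$\psi(X_{k+1})\le\psi(X_k)-c\|(X_k-I)p_k\|^2+O(\|e_k\|^{1/2}).\tag{3.17}$$

Summing gives $\psi(X_{k+1})\le\psi(X_0)+O(\|e_0\|^{1/2})$. For small $\eta_0$ this proves (3.16) and closes the induction.

**The limit.** We have $\zeta_k\to0$. This is clear for exact Hessians. For (2.3) it holds because (3.17) gives $\sum_k\|(X_k-I)p_k\|^2<\infty$. Hence $\xi_k\to0$ by (3.10). Also $\|z_k\|/\|e_k\|^2\to0$, so the error in (3.14) tends to zero. Both $\liminf\tau_k$ and $\limsup\tau_k$ are then fixed points in $J$, and $\tau_k\to1-r$. The two limits follow from (3.11). ∎

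Suppose that $\Lambda^*$ is attained at a simple smallest eigenvalue, as it always is when there is one free variable. Then Theorems 3.7 and 3.8 show that neither the threshold $24\gamma$ nor the bound $r_+(\Lambda^*)$ can be improved.

Both losses come from the vector $g_k$ in (1.4). Interpolation fixes only $b_{k+1}^Ts_k$, and other directions for $b_{k+1}$, including $s_k$, are known (see [19]).

**Corollary 3.9.** *Replace (1.4) by $b_{k+1}=0$ or by $b_{k+1}=\pm(\beta_{k+1}-1)s_k/\|s_k\|^2$. Under A1–A3 the algorithm needs $O(\epsilon^{-2})$ evaluations. Under A1–A5 with exact steps, case (i) of Theorem 3.7 always occurs.*

*Proof.* By (3.4), $\|b_{k+1}\|\le C/\sqrt{P_k}$, so the proof of Theorem 3.3 works with $\Gamma=1$. Under A1–A5, $|\beta_{k+1}-1|\le C\|s_k\|$ for large $k$, so $\{b_k\}$ is bounded. Part 1 of the proof of Theorem 3.7 applies and shows that $\Delta_k$ is bounded away from zero. Hence $\nu_k=0$ for large $k$, and (3.8) gives $\chi_{k+1}/\chi_k\to0$. ∎

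## 4. An example

Consider

$$\min\ \exp(t)-t+\ell z+\tfrac12z^2\qquad\text{s.t.}\quad-1\le t\le1,\quad0\le z\le1,\tag{4.1}$$

with $\ell>0$. The objective is analytic and strongly convex on the box. The solution $(0,0)$, the Hessian, and the restriction of $f$ to the optimal face do not depend on $\ell$. Here $H=1$ and $\Lambda^*=\ell$.

Take $\gamma=1/2$ and exact steps, so that the threshold is $\ell=12$. For $\ell<12$, every run satisfying A2 and A5 converges R-superlinearly. Table 1 lists values above the threshold. They are evaluated from Theorem 3.8 and are not results of numerical experiments.

**Table 1.** Linear convergence on problem (4.1) with $\gamma=1/2$.

| $\ell$ | Interval $(\kappa,r)$ for $\Delta_0/\lvert t_0\rvert$ | Limiting ratio $r$ | Iterations per decimal digit |
|---|---|---|---|
| 16 | (0.1875, 0.75) | 0.75 | 8 |
| 100 | (0.03, 0.969) | 0.969 | 73 |
| 1000 | (0.003, 0.997) | 0.997 | 764 |

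In general $1-r_+(\Lambda)\sim6\gamma/\Lambda$ as $\Lambda\to\infty$, so the cost of one digit grows linearly with the multiplier.

The number $\Lambda(v)$ is unchanged when $f$ is rescaled or all variables are rescaled together. It is multiplied by $a$ under the substitution $z=az'$ in the active variables alone. Thus, if A4 holds, the smallest eigenvalue of $H$ is simple and $\Lambda(v)\ne0$ for its eigenvector, a change of units in the active variables brings the problem under Theorem 3.8.

## 5. Conclusions

For Algorithm 2.1, bounds raise the worst-case complexity under A1–A3 from $O(\epsilon^{-2})$ to the sharp order $\epsilon^{-4}$. Under A1–A5 with exact steps, convergence is R-superlinear when $\Lambda^*<24\gamma$. Linear convergence occurs on an open set of initial data when the eigenvector of a simple smallest eigenvalue satisfies $\Lambda(v)>24\gamma$. In that case the horizontal vectors tend to infinity, so the boundedness assumption of [17] fails on simple strongly convex problems.

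Our results concern the Euclidean trust region and the safeguard (2.2). They do not cover scaled trust regions or the subproblem of Ni [11], which allows the pole inside the ball. We have not proved that linear convergence occurs when only eigenvectors of larger or multiple eigenvalues exceed the threshold, or when $\Lambda^*=24\gamma$.
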